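# No Need to Wait: Lossless Parallel Federated Learning and Its Exact Privacy Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel federated learning hides the latency of stragglers and slow aggregation by broadcasting early, but it then trains a different model from the serial protocol. We show that for differentially private training this change is avoidable, and we determine the price of avoiding it. A protocol with Gaussian noise can be pipelined so that its committed models have exactly the serial distribution, with no assumption on the losses, the data heterogeneity or the local solver. For $T$ rounds of private federated averaging with privacy budget $\rho$ and $k$ stragglers of latency $D$, the running time falls from $TD$ to about $2T+\tilde O((1+k^2\rho)D)$. Everything the devices see stays private, including discarded drafts and timing. If a fraction $u$ of the drafts is kept, the privacy loss is asymptotically $\rho/u$ for prompt devices and $\rho/(1-u)$ for stragglers. We prove that, as the latency grows, no black-box execution improves on this curve. Running within a constant factor of the prompt devices' speed therefore costs exactly a factor of two in privacy loss, and the cost diverges as the fraction of wasted time tends to zero.

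## 1. Introduction

Federated learning (FL) trains one model on data that stay on many devices (McMahan et al., 2017). To keep the broadcast models from revealing those data, the server clips the updates and adds Gaussian noise to their sum. This is DP-FedAvg (McMahan et al., 2018). Each round starts only after the previous one has been fully aggregated. If a straggler, or a server step such as validation or distillation, takes $D$ times as long as an ordinary update, then $T$ rounds take time $TD$.

Zhang et al. (2023) proposed parallel federated learning (PFL), in which the server broadcasts before it aggregates. The aim is to combine the speed of a pipeline with the accuracy of serial training, whatever the aggregation rule. Two obstacles remain.

**– A Different Training Process.** PFL trains on stale models. Its convergence proof covers gradient averaging on smooth losses, while its complicated aggregation rules are assessed by experiment. Other asynchronous methods also change the iteration and need their own analyses (Zhu et al., 2021; Nguyen et al., 2022). This includes private methods (Yu et al., 2024) and those with optimal time complexity (Maranjyan & Richtárik, 2025).

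**– Visible Drafts.** Speculative sampling runs ahead with a cheap draft and rolls back when necessary, which preserves the target distribution exactly (Leviathan et al., 2023). It has been extended to whole blocks (Sun et al., 2025; Anari et al., 2025; Soen et al., 2026) and to pipelined molecular dynamics (Kosmala et al., 2026). These works give no privacy guarantee. In FL the devices execute the drafts, so they see each rollback, and a rollback depends on what a straggler sent. Wei et al. (2024) demonstrate a related side channel in language models.

We resolve both issues with *lossless parallel federated learning* (LPFL), and we prove that its privacy cost is optimal. The results are as follows.

**– Exact Training with Few Waits.** The committed models have the serial law, so every accuracy or robustness guarantee of the serial protocol carries over. With $k$ stragglers, the latency is paid $\tilde O(1+k^2\rho)$ times instead of $T$ times, apart from an arbitrarily small multiple of $T$ in the running time (Theorem 4).

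**– Privacy of the Whole Execution.** The guarantee covers all drafts, verdicts and time stamps. It has a closed form in the sensitivities of the early and late parts of the aggregate (Theorem 4).

**– A Matching Lower Bound.** Let $U$ be the fraction of time spent on models that are eventually committed. For long latency and a sufficiently longer horizon, the least possible privacy loss is
$$
\rho\cdot\max\Big\{2,\ \frac1{1-U}\Big\}.
$$
The lower bound allows arbitrary draft distributions, branching, decoys and backtracking, and it extends to approximate simulation (Theorem 7 and Corollary 8). Even with a pipeline of depth two, the loss diverges as $U\to1$.

Several ingredients are known. Rejection sampling of a transcript in pieces that carry little information goes back to interactive compression (Barak et al., 2010). Bassily & Smith (2015) use a private acceptance bit for a public proposal, and Awan & Rao (2023) make the running time of a rejection sampler independent of the data. Our proposal is a defensive mixture (Hesterberg, 1995), and our bound for prompt devices is a tracing argument in the style of Dwork et al. (2015). To our knowledge, private lossless pipelining and its optimal trade-off are new.

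## 2. Methodology

There are $N$ devices with data $S=(S_1,\dots,S_N)$ and a trusted server. A *history* is a sequence $v=(\omega_0,\dots,\omega_t)$ of models in $\mathbb R^d$, with $\omega_0$ fixed. Its length is $t$ and its last model is $\omega(v)$. Histories form a tree under extension. After scaling the noise to unit variance, the serial protocol is
$$
\omega_{t+1}=m(v;S)+c(v;S)+\xi_t,\qquad \xi_t\sim\mathcal N(0,I),\quad 0\le t<T. \tag{1}
$$
The *prompt part* $m$ is available quickly, and the *late part* $c$ is not. Both are measurable functions. Random seeds used in local training count as part of $S$.

The main example is DP-FedAvg. Device $i$ returns a clipped update $g_i(v)$ with $\|g_i(v)\|\le1$, and
$$
m(v)=\omega(v)+\gamma\sum_{i\text{ prompt}}g_i(v),\qquad c(v)=\gamma\sum_{i\text{ straggler}}g_i(v). \tag{2}
$$
Write $S\sim_i S'$ if one dataset is obtained from the other by replacing all updates of device $i$ with zero. The serial protocol (2) then has privacy loss $\rho=T\gamma^2/2$ in the sense of Definition 2 below.

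### 2.1. Lossless Parallel Federated Learning

#### 2.1.1. The Pipeline

**Definition 1 (Execution).** *Time is divided into slots. In each slot the server either stays idle or broadcasts one history, which is the root or a child of a history already broadcast. If $v$ is broadcast in slot $s$, the server learns $m(v)$ before slot $s+1$ and $c(v)$ before slot $s+D$. In (2) it may also see the individual updates at these times. It has no other access to the data. After $\tau$ slots it commits to a broadcast history of length $T$. The view $V_S$ consists of all broadcasts, their times, $\tau$, and the committed history.*

Broadcasting a history means sending one model and a pointer to its parent. The parameter $D$ is a latency: several late replies may be in progress at once. Synchronous PFL, with equal edge and server times, corresponds to $D=2$.

Let $\mathsf R_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}$ be the Rényi divergence, with $\mathsf R_1=\mathrm{KL}$.

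**Definition 2 (Fidelity, Utilization and Privacy).** *An execution is $\phi$-faithful if, for every $S$, the KL divergence of the committed history from the serial law, $\mathrm{KL}(\text{committed}\,\|\,\text{serial})$, is at most $\phi$. It is lossless if $\phi=0$. It has utilization at least $U$ if $\mathsf E\tau\le T/U$ for every $S$. The privacy loss of device $i$ up to order $\bar\alpha$ is*
$$
\hat\rho_i(\bar\alpha)=\sup_{S\sim_iS'}\ \sup_{1\le\alpha\le\bar\alpha}\ \frac{\mathsf R_\alpha(V_S\|V_{S'})}{\alpha}.
$$

This is truncated concentrated differential privacy (Bun et al., 2018). A bound $\hat\rho$ implies $(\hat\rho+2\sqrt{\hat\rho\log(1/\delta)},\delta)$-differential privacy whenever $\log(1/\delta)\le(\bar\alpha-1)^2\hat\rho$. Our upper bound holds for every fixed $\bar\alpha$. Our lower bound holds already for $\bar\alpha=1$.

#### 2.1.2. The Algorithm

Let $\eta>0$ bound the size of the late part and the per-round sensitivities, as specified in Section 2.2. Given an acceptance rate $u\in(0,1)$ and a tolerance $0<\epsilon\le(1-u)/4$, set
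$$
p=\frac{\epsilon^4}{D},\qquad \beta=1+\frac{\log(1/p)}{\epsilon},\qquad \ell=\Big\lfloor\frac{\epsilon^2}{\beta^2\eta^2}\Big\rfloor. \tag{3}
$$

Consider a block $y=(y_1,\dots,y_n)$ extending the committed history. Let $m_j,c_j$ be the values of $m,c$ at the history preceding $y_j$. Let $P_\theta$ be the density of the block when each $y_j$ is drawn from $\mathcal N(m_j+\theta c_j,I)$. Thus $P_1$ is the serial law, and $P_0$ can be sampled without waiting. Put
$$
L_\theta=\log\frac{P_\theta(y)}{P_1(y)}=(\theta-1)\sum_j\Big\langle c_j,\ y_j-m_j-\frac{1+\theta}{2}c_j\Big\rangle,\qquad W=(1-p)e^{L_0}+pe^{L_\beta}. \tag{4}
$$

> **Algorithm 1: Lossless Parallel Federated Learning**
>
> If $\ell=0$, run the serial protocol. Otherwise broadcast the root and wait for its replies. Divide the $T$ rounds into blocks of length $\ell$, the last possibly shorter. For each block, of length $n$, repeat the following trial until it is accepted.
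>
> **– Proposal.** With probability $1-p$, draw and broadcast a block from $P_0$ in $n$ slots, then wait $D$ slots. With probability $p$, draw and broadcast a block from $P_\beta$, spending $D$ slots on each model.
>
> **– Verdict.** Compute $W$. With probability $u/W$, append the block to the committed history. Otherwise discard it.

The rare slow proposal exaggerates the late part. It covers the region in which $P_0$ has too little mass, so the acceptance probability never needs to be truncated. The verdict takes $O(d)$ extra operations per model.

#### 2.1.3. Comparison with PFL and Speculative Sampling

PFL keeps all the work it starts, and speculative samplers try to keep as much as possible. LPFL discards a fraction $1-u$ of its drafts on purpose, even when the late part is zero. These rejections conceal the ones caused by the data.

There are two privacy costs. Each round is drafted $1/u$ times on average, which multiplies the loss of the prompt part by $1/u$. The verdict is a coin with bias about $ue^{-L_0}$, whose Fisher information about $L_0$ is about $u/(1-u)$. Over $1/u$ trials, this multiplies the loss of the late part by $1/(1-u)$.

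### 2.2. Time and Privacy Analysis

We assume the following for all datasets under consideration and all histories $v$ of length $t<T$.

- **Bounded late part:** $\|c(v;S)\|\le\eta$.
- **Bounded sensitivities:** if $S\sim_iS'$, then $\|m(v;S)-m(v;S')\|\le a_{i,t}$ and $\|c(v;S)-c(v;S')\|\le b_{i,t}$, where $a_{i,t},b_{i,t}\le\eta$.

Define
$$
K=\frac{T\eta^2}{2},\qquad \rho_i^{\rm pr}=\frac12\sum_t a_{i,t}^2,\qquad \rho_i^{\rm late}=\frac12\sum_t b_{i,t}^2 .
$$
All proofs are in the appendices.

**– Analysis for LPFL.** The first step is to check that the verdict is well defined.

**Proposition 3 (Envelope Bound).** *Every block of length at most $\ell$ satisfies $W\ge1-2\epsilon$. Hence $u/W\le\bar u:=u/(1-2\epsilon)<1$.*

**Theorem 4.** *Fix $u\in(0,1)$ and $\bar\alpha>1$. There is a constant $C=C(u,\bar\alpha)$ such that, for every $0<\epsilon\le1/C$ and every $D\ge1$, Algorithm 1 is lossless and satisfies*
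$$
\mathsf E\tau\le\frac{(1+\epsilon)T}{u}+\frac Du\Big(2+\frac{100\,K\log^2(D/\epsilon)}{\epsilon^4}\Big), \tag{5}
$$
$$
\hat\rho_i(\bar\alpha)\le(1+C\epsilon)\Big(\frac{\rho_i^{\rm pr}}{u}+\frac{\rho_i^{\rm late}}{1-u}\Big)\qquad\text{for every device }i. \tag{6}
$$

Neither bound depends on the dimension or on any smoothness constant.

**– Analysis for Arbitrary Executions.** A draft made before a straggler replies is uncorrelated with that reply. The committed models must be positively correlated with it. The discarded drafts must therefore be negatively correlated with it, and the fewer they are, the more each one reveals. A server might disguise this with short decoy branches, so we count only drafts that are pursued to some depth.

**Definition 5 (Marked Child).** *Fix a depth $h\le T$, and let $s(v)$ be the slot in which $v$ is first broadcast. Call $v$ marked if a descendant $h$ levels below it is broadcast before slot $s(v)+D$. In that case, let $v^+$ be the child of $v$ leading to the first such descendant. For the committed path $v_0,\dots,v_T$, let $B_h$ count the $t<T$ for which $v_t$ is unmarked or $v_t^+\ne v_{t+1}$.*

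**Proposition 6 (Counting Bound).** *If $2\le D\le T$, every run satisfies $B_1\le\tau-T$ and $B_{\lceil\sqrt D\rceil}\le5\tau/\sqrt D$.*

In the lower bounds, the data of device $i$ may be any measurable map $g_i$ from histories to the unit ball.

**Theorem 7.** *Let $2\le D\le T$, $U\in(0,1)$ and $0\le\phi<\rho$. Put $\zeta=25/(U\sqrt D)$. There are $d$ and $N$ with the following property. Consider DP-FedAvg with serial loss $\rho$, in which device $N$ is the only straggler. Every $\phi$-faithful execution with utilization at least $U$ admits a number $u\in[U,1]$ such that*
$$
\max_{i<N}\hat\rho_i(1)\ge\rho\Big(\frac1u-\zeta\Big),\qquad \hat\rho_N(1)\ge\frac{(\sqrt\rho-\sqrt\phi)^2}{1-u+\zeta}. \tag{7}
$$
*It also satisfies*
$$
\hat\rho_N(1)\ge\frac{(\sqrt\rho-\sqrt\phi)^2}{6(1-U)}. \tag{8}
$$

For $\phi=0$ and $D\to\infty$, the two bounds in (7) match (6) simultaneously. Inequality (8) applies even to $D=2$.

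**Corollary 8 (Exact Privacy Cost).** *Fix $\rho>0$, $k\ge1$, $\bar\alpha\ge1$ and $U\in(0,1)$. For DP-FedAvg with $k$ stragglers, let*
$$
\rho^\star=\sup_{d,N}\ \inf\ \max_i\hat\rho_i(\bar\alpha),
$$
*where the infimum is over lossless executions with utilization at least $U$. If $D\to\infty$ and $D\log^2D/T\to0$, then*
$$
\rho^\star\longrightarrow\rho\cdot\max\Big\{2,\ \frac1{1-U}\Big\}.
$$

## 3. Applications

We evaluate Theorem 4 on private versions of the scenarios studied by Zhang et al. (2023). The figures below are consequences of the theorem, and no experiments are reported.

### 3.1. Setup

Throughout, $\rho=T\gamma^2/2$. We omit the factors $1+O(\epsilon)$ and the latency term of (5). For fixed $u$ and $\epsilon$, that term is $o(T)$ whenever $(1+K)D\log^2(2D)=o(T)$.

### 3.2. Performance

**Stragglers.** With $k$ stragglers in (2), we have $\eta=k\gamma$ and $K=k^2\rho$.

| Execution | Time | Loss of a prompt device | Loss of a straggler |
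|---|---|---|---|
| Serial | $TD$ | $\rho$ | $\rho$ |
| LPFL, $u=1/2$ | $2T$ | $2\rho$ | $2\rho$ |
| LPFL, $u=0.9$ | $1.11\,T$ | $1.11\,\rho$ | $10\rho$ |

All three rows produce the same distribution of trained models. An observer of the committed models alone faces the serial guarantee $\rho$ in every row.

**Toxic Device Identification.** Suppose the server validates each update separately on public data and removes those that fail, at most $k$ per round. Take the unfiltered aggregate as the prompt part and the removal as the late part. Then $a_{i,t}=b_{i,t}=\gamma$ and $K=k^2\rho$. With $u=1/2$, LPFL reproduces fully validated training in time $2T$ with loss $4\rho$.

**Distillation.** Suppose the serial protocol adds to the average a distillation correction, clipped to norm $R\gamma$, before adding noise. Then $a_{i,t}=\gamma$ and $b_{i,t}=2R\gamma$. With $u=1/(1+2R)$, the time is $(1+2R)T$ and the loss is $(1+2R)^2\rho$. This equals the loss that these sensitivity bounds certify for the serial protocol.

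**Impact of the Latency.** The term of order $KD$ in (5) is necessary up to logarithmic factors, even without privacy. The next statement is a pipelined counterpart of the logarithmic ceilings known for speculative decoding (Pankratov & Alistarh, 2025; Pan, 2026).

**Proposition 9.** *Consider DP-FedAvg with $k$ stragglers, $d=1$, $k\gamma\le1$ and $D\le T$. If $H=2k^2\rho D/T\ge500$, every lossless execution satisfies*
$$
\sup_S\mathsf E\tau\ge\frac{k^2\rho D}{68\log H}.
$$

## 4. Conclusion

The noise used for privacy allows a server to broadcast before it aggregates and still reproduce serial training exactly. Keeping a fraction $u$ of the drafts multiplies the privacy losses of prompt and late data by $1/u$ and $1/(1-u)$, and this pair is optimal for long latency.

The speedup requires a trusted server, capacity for concurrent late replies, and a late part that is small relative to one round of noise. This fits long training runs with repeated participation. We have not treated amplification by subsampling, and the constants in (5) are not optimized. The lower bound uses updates that depend irregularly on the whole history. Whether the same factor of two is necessary for smooth, memoryless updates remains open.

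## A. Time and Privacy Analysis

We use three standard facts (Mironov, 2017; Boucheron et al., 2013).

- **Composition.** If each stage of a process has conditional Rényi divergence at most $r_j$ for every past, the whole process has divergence at most $\sum_jr_j$.
- **Variational bound.** For every $P$-integrable $\Phi$, $\mathrm{KL}(P\|Q)\ge\mathsf E_P\Phi-\log\mathsf E_Qe^\Phi$. KL is also jointly lower semicontinuous in total variation.
- **Gaussian concentration.** If $f$ is $L$-Lipschitz and $\xi\sim\mathcal N(0,I)$, then $\mathsf Ee^{\lambda(f(\xi)-\mathsf Ef(\xi))}\le e^{\lambda^2L^2/2}$.

### Proof for LPFL

The choices in (3) give
$$
\beta\eta\sqrt\ell\le\epsilon,\qquad \beta\le\frac{5\log(D/\epsilon)}{\epsilon},\qquad p\beta^2=O(\epsilon), \tag{9}
$$
where the last constant is absolute.

**Proposition 3 (Envelope Bound).** *$W\ge1-2\epsilon$.*

*Proof.* By (4) and (9),
$$
L_\beta=-(\beta-1)L_0-\frac{\beta(\beta-1)}2\sum_j\|c_j\|^2\ \ge\ -(\beta-1)L_0-\frac{\epsilon^2}2 .
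$$
If $L_0\ge-\epsilon$, then $W\ge(1-p)e^{-\epsilon}\ge1-2\epsilon$. Otherwise $L_\beta\ge\log(1/p)-\epsilon^2/2$, and so $W\ge e^{-\epsilon^2/2}\ge1-2\epsilon$. ∎

**Theorem 4.** *Algorithm 1 is lossless and satisfies (5) and (6).*

*Proof.* For all $a,b\ge0$, Cauchy–Schwarz gives
$$
(a+b)^2\le\frac{a^2}u+\frac{b^2}{1-u}. \tag{10}
$$
If $\ell=0$, then $T<2K\beta^2/\epsilon^2$, so the serial time $TD+1$ satisfies (5). The serial loss is at most $\frac12\sum_t(a_{i,t}+b_{i,t})^2$, which satisfies (6) by (10). From now on assume $\ell\ge1$.

*Step 1: exactness and time.* The proposal has density $(1-p)P_0+pP_\beta=WP_1$. The density of proposing and accepting $y$ is therefore $uP_1(y)$. Each trial succeeds with probability exactly $u$, and the accepted block has law $P_1$. Induction over blocks shows that the execution is lossless.

Given the committed history, the trials of a block are i.i.d., with mean duration at most $n+D+pnD$. Wald's identity gives
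$$
\mathsf E\tau\le D+\frac1u\big((1+\epsilon^4)T+D\lceil T/\ell\rceil\big).
$$
Since $\ell\ge\epsilon^2/(2\beta^2\eta^2)$, we have $\lceil T/\ell\rceil\le1+4K\beta^2/\epsilon^2$. With (9), this proves (5).

*Notation for privacy.* Fix $S\sim_iS'$, an order $1<\alpha\le\bar\alpha$, a committed history and a block length $n\le\ell$. A prime denotes evaluation on $S'$ along the same block $y$. Write $\Delta m_j=m_j-m_j'$ and $\Delta c_j=c_j-c_j'$. Let $a^2$ and $b^2$ be the sums of $a_{i,t}^2$ and $b_{i,t}^2$ over the block. Set
$$
\sigma=a+b,\qquad q=\frac{\alpha(\alpha-1)}2,\qquad r=\frac{\bar u}{1-\bar u}=\frac u{1-u}+O(\epsilon).
$$
By (9), $\beta\sigma\le2\epsilon$. Implied constants below depend only on $u$ and $\bar\alpha$.

*Step 2: the verdict.* Let $A=u/W$, $A'=u/W'$ and $X=\log(A/A')$. We claim that
$$
\mathcal B:=A^\alpha A'^{\,1-\alpha}+(1-A)^\alpha(1-A')^{1-\alpha}\le1+qrX^2e^{\alpha(1+r)|X|}. \tag{11}
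$$
Let $Z$ be the log-likelihood ratio of $\mathrm{Ber}(A)$ to $\mathrm{Ber}(A')$, evaluated at a sample of the former. Then $\mathcal B=\mathsf Ee^{(\alpha-1)Z}$ and $\mathsf Ee^{-Z}=1$. Using $e^z\le1+z+\frac12z^2e^{|z|}$,
$$
\mathcal B-1=\mathsf E\big[e^{(\alpha-1)Z}-1+(\alpha-1)(e^{-Z}-1)\big]\le q\,\mathsf E\big[Z^2e^{\alpha|Z|}\big].
$$
On acceptance, $Z=X$. Proposition 3 gives $|A-A'|\le\bar u|X|$. On rejection, the inequality between logarithmic and geometric means gives
$$
|Z|\le\frac{|A-A'|}{\sqrt{(1-A)(1-A')}}\le r|X| .
$$
The first of these two bounds yields $\mathsf EZ^2\le\bar uX^2+\bar u^2X^2/(1-\bar u)=rX^2$. The second yields $|Z|\le(1+r)|X|$ in both cases. This proves (11).

*Step 3: the proposal.* For $\theta\in\{0,\beta\}$, completing the square at each step gives
$$
P_\theta^\alpha P_\theta'^{\,1-\alpha}=G_\theta\,\exp\Big(q\sum_j\|\Delta m_j+\theta\Delta c_j\|^2\Big). \tag{12}
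$$
Here $G_\theta$ is the probability density under which
$$
y_j=m_j+e_j+\xi_j,\qquad e_j=\theta c_j+(\alpha-1)(\Delta m_j+\theta\Delta c_j),
$$
with independent standard Gaussian $\xi_j$. Note that $\|e_j\|\le2\alpha\beta\eta$. The sum in (12) is at most $a^2$ for $\theta=0$, and at most $\beta^2\sigma^2$ for $\theta=\beta$.

*Step 4: the size of $X$.* We show that under either $G_\theta$,
$$
\mathsf E\big[X^2e^{\alpha(1+r)|X|}\big]\le b^2+O(\epsilon)\sigma^2. \tag{13}
$$
Let $M=\sum_j\langle\Delta c_j,\xi_j\rangle$. Each $\Delta c_j$ is determined before $\xi_j$, so $\mathsf EM^2\le b^2$ and $\mathsf Ee^{\lambda M}\le e^{\lambda^2b^2/2}$ for all $\lambda$. For $\vartheta\in\{0,\beta\}$, formula (4) gives $L_\vartheta-L_\vartheta'=(\vartheta-1)(M+E_\vartheta)$, where
$$
E_\vartheta=\sum_j\Big(\Big\langle\Delta c_j,\ e_j-\frac{1+\vartheta}2c_j\Big\rangle-\Big\langle c_j',\ \Delta m_j+\frac{1+\vartheta}2\Delta c_j\Big\rangle\Big).
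$$
Cauchy–Schwarz and (9) give $|E_\vartheta|\le4\alpha\beta\eta\sqrt n\,\sigma\le4\alpha\epsilon\sigma$. With $Y=|M|+4\alpha\epsilon\sigma$, we obtain
$$
|L_0-L_0'|\le Y,\qquad |L_\beta-L_\beta'|\le(\beta-1)Y .
$$

The function $(z_0,z_1)\mapsto\log((1-p)e^{z_0}+pe^{z_1})$ has gradient $(1-\pi,\pi)$, where $0\le\pi\le\min\{1,2pe^{z_1-z_0}\}$. Put $\Gamma=L_\beta-L_0$. On the segment from $(L_0,L_\beta)$ to $(L_0',L_\beta')$, we have $z_1-z_0\le\Gamma+\beta Y$. The mean value theorem therefore gives
$$
|X|\le\beta Y,\qquad |X|\le Y\big(1+2p\beta e^{\Gamma+\beta Y}\big).
$$
Hence the left side of (13) is at most $\mathsf E[Y^2J]$, where
$$
J=\big(1+2p\beta e^{\Gamma+\beta Y}\big)^2e^{\alpha(1+r)\beta Y}.
$$

Now $\Gamma=\beta\sum_j\langle c_j,\xi_j\rangle+O(\epsilon^2)$ and $\beta Y=|\beta M|+O(\epsilon^2)$. By (9), both $\beta\sum_j\langle c_j,\xi_j\rangle$ and $\beta M$ are sub-Gaussian with variance proxy $\epsilon^2$. Since $p\beta=O(\epsilon)$, Hölder's inequality gives $\|J-1\|_{L^2}=O(\epsilon)$. Also, $\mathsf EY^2\le b^2+O(\epsilon)\sigma^2$ and $\|Y^2\|_{L^2}=O(\sigma^2)$. Then (13) follows from
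$$
\mathsf E[Y^2J]\le\mathsf EY^2+\|Y^2\|_{L^2}\|J-1\|_{L^2}.
$$

*Step 5: all trials of a block.* A trial reveals its proposal type, its block and its verdict, and these determine its timing. Split the integral of $(\text{density under }S)^\alpha(\text{density under }S')^{1-\alpha}$ into the contributions $I_{\rm acc}$ and $I_{\rm rej}$ of acceptance and rejection. By (11)–(13),
$$
I_{\rm acc}+I_{\rm rej}\le\big((1-p)e^{qa^2}+pe^{q\beta^2\sigma^2}\big)\Big(1+q\big(rb^2+O(\epsilon)\sigma^2\big)\Big)\le1+x,
$$
where, using $\beta\sigma\le2\epsilon$ and $p\beta^2=O(\epsilon)$,
$$
x=q\Big(a^2+\frac u{1-u}b^2+O(\epsilon)\sigma^2\Big)=O(\epsilon^2).
$$
Acceptance has probability $u$ under both datasets, so Jensen's inequality gives $I_{\rm acc}\ge u$. Choose $C$ large enough that $x\le u/2$. The corresponding integral for the full sequence of trials is
$$
\sum_{j\ge0}I_{\rm rej}^{\,j}I_{\rm acc}\le\frac{I_{\rm acc}}{I_{\rm acc}-x}\le\frac1{1-x/u}.
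$$
Take logarithms, divide by $\alpha-1$ and apply (10). The Rényi divergence of the block is at most
$$
(1+O(\epsilon))\,\frac\alpha2\Big(\frac{a^2}u+\frac{b^2}{1-u}\Big).
$$
This holds for every committed history, so composition over blocks proves (6) for orders $\alpha>1$. Letting $\alpha\downarrow1$ covers KL. ∎

### Proof for Arbitrary Executions

**Proposition 6 (Counting Bound).** *$B_1\le\tau-T$ and $B_{\lceil\sqrt D\rceil}\le5\tau/\sqrt D$.*

*Proof.* The times $s(v_t)$ increase strictly. For $h=1$, an index with $s(v_{t+1})=s(v_t)+1$ is not counted. Thus $B_1\le\sum_t(s(v_{t+1})-s(v_t)-1)\le\tau-T$.

For general $h$, each counted index is of at least one of three types.

1. $t>T-h$. There are at most $h$ such indices.
2. $s(v_{t+h})-s(v_t)\ge D$. These differences sum to at most $h\tau$, so there are at most $h\tau/D$ such indices.
3. $v_t$ is marked and $v_t^+\ne v_{t+1}$. The subtree at $v_t^+$ then contains at least $h$ broadcast histories. These subtrees are disjoint, so there are at most $\tau/h$ such indices.

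Take $h=\lceil\sqrt D\rceil\le2\sqrt D$ and use $D\le T\le\tau$. ∎

**Theorem 7.** *For suitable $d$ and $N$, every $\phi$-faithful execution with utilization at least $U$ satisfies (7) and (8).*

*Proof.* The parameters $T,D,U,\rho,\phi$ are fixed. We write $o(1)$ for quantities that can be made arbitrarily small by choosing first $d$ and then $N$ large, uniformly over executions.

*Step 1: random data.* In the *ideal run*, each newly broadcast history $v$ receives fresh independent labels $g_1(v),\dots,g_N(v)$, uniform on $\{\pm d^{-1/2}\}^d$. These are the devices' updates. Let $\Pi$ be the joint law of the view and the labels of all broadcast histories. Let $\Pi^{(i)}$ be the same law when device $i$ sends zero, while its unused labels are still recorded.

The ideal run is a limit of runs on genuine datasets. For each $j$, draw a dataset whose labels are constant on dyadic cubes of side $2^{-j}$ in the space of histories of each length, and independent across cubes, lengths and devices. The resulting run can be coupled with the ideal run until two distinct broadcast histories fall in one cube. Within any fixed number of slots, the probability of this tends to zero as $j\to\infty$.

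Fatou's lemma, applied to the tail probabilities of $\tau$, gives $\mathsf E\tau\le T/U$ in the ideal run. In particular it terminates, so the joint laws converge in total variation. The same holds when device $i$ sends zero. Expectations of bounded statistics therefore pass to the limit. By the chain rule, data processing and lower semicontinuity,
$$
\mathrm{KL}(\Pi\|\Pi^{(i)})\le\hat\rho_i(1).
$$

Let $z_v$ be uniformly bounded vectors, indexed by broadcast histories, that are functions of the view and the labels of devices other than $i$. Under $\Pi^{(i)}$, the labels of device $i$ are independent and uniform given this information. For a uniform label $g$, we have $\mathsf Ee^{\lambda\langle g,z\rangle}\le e^{\lambda^2\|z\|^2/(2d)}$. The variational bound gives, for every $\lambda$,
$$
\hat\rho_i(1)\ge\lambda\,\mathsf E\sum_v\langle g_i(v),z_v\rangle-\frac{\lambda^2}{2d}\,\mathsf E\sum_v\|z_v\|^2. \tag{14}
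$$
Expectations here and below are under $\Pi$ unless stated otherwise.

*Step 2: the committed path.* Define
$$
w(x)=\min\{1,d/\|x\|^2\},\qquad \psi(x)=w(x)\,x .
$$
The map $\psi$ is the identity on the ball of radius $\sqrt d$ and inversion outside it. It is $1$-Lipschitz, and $\|\psi(x)\|^2/d\le w(x)\le1$.

For a child $v'$ of $v$, let $x(v')=\omega(v')-m(v)$. Set $\psi_t=\psi(x(v_{t+1}))$ along the committed path, and
$$
F_1=\sum_{t<T}\langle g_N(v_t),\psi_t\rangle,\qquad F_2=\frac1d\sum_{t<T}\|\psi_t\|^2 .
$$

Fix one of the datasets of Step 1. Under its serial law, $x(v_{t+1})=\gamma g_N(v_t)+\xi_t$, and $\|x(v_{t+1})\|^2/d\to1$ in probability. The terms of $F_1$ therefore have conditional mean $\gamma+o(1)$, and those of $F_2$ have conditional mean $1+o(1)$. By rotation invariance, these means do not depend on the past. As functions of $\xi_t$, the terms are $1$-Lipschitz and $(2/\sqrt d)$-Lipschitz, respectively.

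By Gaussian concentration and the variational bound, moving to a law within KL divergence $\phi$ changes $\mathsf EF_1$ by at most $\sqrt{2T\phi}$ and $\mathsf EF_2$ by at most $2\sqrt{2T\phi/d}$. Both statistics are bounded. Passing to the ideal run and using $T\gamma=\sqrt{2T\rho}$,
$$
\mathsf EF_1\ge\sqrt{2T}\,(\sqrt\rho-\sqrt\phi)-o(1),\qquad \mathsf EF_2=T-o(1). \tag{15}
$$

*Step 3: the straggler.* Fix a depth $h$. Put $\psi_v^+=\psi(x(v^+))$ if $v$ is marked, and $\psi_v^+=0$ otherwise. Define
$$
\Lambda=\frac1{Td}\,\mathsf E\sum_v\|\psi_v^+\|^2 .
$$
There are at most $\tau$ broadcast histories, and $\psi_{v_t}^+=\psi_t$ for all but $B_h$ indices. Hence
$$
1-\frac{\mathsf EB_h}T-o(1)\le\Lambda\le\frac1U. \tag{16}
$$

The vector $\psi_v^+$ is determined by the prompt labels and the broadcasts before slot $s(v)+D$. The server has not yet received $g_N(v)$ when it makes those broadcasts. Thus, for each slot, the term belonging to the history first broadcast in that slot has mean zero. Since $\mathsf E\tau<\infty$, we may sum over slots:
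$$
\mathsf E\sum_v\langle g_N(v),\psi_v^+\rangle=0. \tag{17}
$$

For $\kappa\in[0,1]$, let $z_{v_t}=\psi_t-\kappa\psi_{v_t}^+$ for $t<T$, and $z_v=-\kappa\psi_v^+$ for all other $v$. These vectors are functions of the view and the prompt labels. By (17), the first expectation in (14), with $i=N$, equals $\mathsf EF_1$. Moreover, $\sum_t\langle\psi_t,\psi_{v_t}^+\rangle/d\ge F_2-2B_h$, so
$$
\frac1d\,\mathsf E\sum_v\|z_v\|^2\le(1-2\kappa)\,\mathsf EF_2+4\kappa\,\mathsf EB_h+\kappa^2\Lambda T .
$$
Optimizing $\lambda$ in (14) and using (15),
$$
\hat\rho_N(1)\ge\frac{(\sqrt\rho-\sqrt\phi-o(1))^2}{1-2\kappa+\kappa^2\Lambda+4\kappa\,\mathsf EB_h/T+o(1)}. \tag{18}
$$

*Step 4: the prompt devices.* For $i<N$, let $z_v=\psi(x(v^+)+\gamma g_i(v))$ for marked $v$, and $z_v=0$ otherwise. Adding $\gamma g_i(v)$ cancels the contribution of device $i$ to $m(v)$. So $z_v$ is a function of the view and the other devices' labels, and (14) applies. We take $\lambda=\gamma$ and average over $i$.

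Almost everywhere, $\|\nabla w(x)\|\le2/\max\{\sqrt d,\|x\|\}$. For $\gamma\le\sqrt d/2$ and a unit vector $g$, this gives
$$
|w(x+\gamma g)-w(x)|\le\frac{4\gamma}{\max\{\sqrt d,\|x\|\}} .
$$
A uniform label satisfies $\mathsf E_g\langle g,x\rangle=0$ and $\mathsf E_g|\langle g,x\rangle|\le\|x\|/\sqrt d$. Therefore, for every $x$,
$$
\mathsf E_g\langle g,\psi(x+\gamma g)\rangle=\mathsf E_g\big[w(x+\gamma g)(\langle g,x\rangle+\gamma)\big]\ge\gamma w(x)-\frac{4\gamma(1+\gamma)}{\sqrt d}.
$$

Now replace $\mathsf E_g$ by the average over the $N-1$ prompt labels at $v$. Simultaneously for all $x$, the error is at most $2\sqrt d$ times the total variation distance between their empirical law and the uniform law. The label set is finite, so the mean of this error tends to zero as $N\to\infty$. Labels are fresh at each new history and $\mathsf E\tau\le T/U$, so the expected sum of the errors is $o(1)$.

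Finally, $\|\psi(x+\gamma g)\|^2/d\le\|\psi(x)\|^2/d+2\gamma/\sqrt d$. Using $w\ge\|\psi\|^2/d$, we obtain
$$
\max_{i<N}\hat\rho_i(1)\ge\gamma^2\,\mathsf E\sum_{v\text{ marked}}\Big(w(x(v^+))-\frac{\|\psi_v^+\|^2}{2d}\Big)-o(1)\ge\rho\Lambda-o(1). \tag{19}
$$

*Step 5: conclusion.* For (7), take $h=\lceil\sqrt D\rceil$ and $u=\kappa=1/\max\{1,\Lambda\}$. Proposition 6 gives $\mathsf EB_h/T\le\zeta/5$. By (16), $u\in[U,1]$ and $\Lambda\ge1/u-\zeta/5-o(1)$. Since $u\Lambda\le1$, the denominator in (18) is at most $1-u+4\zeta/5+o(1)$. For large $d$ and $N$, the slack in $\zeta$ absorbs the $o(1)$ terms, and (18) and (19) give (7).

For (8), take $h=1$ and $\kappa=U$. Then $\mathsf EB_1/T\le1/U-1$ and $\Lambda\le1/U$. The denominator in (18) is at most $5(1-U)+o(1)$, which gives (8) for large $d$ and $N$. ∎

**Corollary 8 (Exact Privacy Cost).** *$\rho^\star\to\rho\max\{2,1/(1-U)\}$.*

*Proof.* For the upper bound, fix $u$ with $\max\{1/2,U\}<u<1$, and fix a small $\epsilon$ with $(1+\epsilon)/u<1/U$. Since $K=k^2\rho$ is fixed, (5) eventually gives utilization at least $U$. By (6), every device has loss at most $(1+C\epsilon)\rho/(1-u)$. Let $\epsilon\downarrow0$ and then $u\downarrow\max\{1/2,U\}$.

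For the lower bound, give zero updates to all but one straggler and apply Theorem 7 with $\phi=0$. The second inequality of (7) gives loss at least $\rho/(1-U+\zeta)$. If $u\le1/2$, the first gives at least $\rho(2-\zeta)$. If $u>1/2$, the second gives at least $\rho/(1/2+\zeta)$. Since $\zeta\to0$, the claim follows. ∎

## B. The Case of Very Long Latency

**Proposition 9.** *If $k\gamma\le1$, $D\le T$ and $H=2k^2\rho D/T\ge500$, every lossless execution has $\sup_S\mathsf E\tau\ge k^2\rho D/(68\log H)$.*

*Proof.* Assume the supremum is finite. Use the ideal run from the proof of Theorem 7 with $d=1$, zero prompt updates, and one sign $g(v)$ shared by all stragglers. Put $\eta=k\gamma$, so that $H=\eta^2D$. Let $h=\lceil32\eta^{-2}\log H\rceil$. Then $h/D\le33\log H/H\le1/2$.

Call a history of length at least $h$ *aligned* if its last $h$ edges $v\to v'$ satisfy
$$
\sum g(v)\,\mathrm{sgn}\big(\omega(v')-\omega(v)\big)\ge\frac{h\eta}4 .
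$$
On the committed path, the terms are independent signs with mean $\Pr(|\mathcal N(0,1)|\le\eta)\ge\eta/2$. By Hoeffding's inequality, each $v_t$ with $t\ge h$ is aligned with probability at least $1-1/H$. The expected number of aligned committed histories is thus at least $T/4$.

Call a history *early* if it is first broadcast fewer than $D$ slots after its ancestor $h$ levels up. The $h$ signs in its sum are then unknown to the server when it is broadcast. By Hoeffding's inequality, it is aligned with conditional probability at most $1/H$. So the expected number of early aligned histories is at most $\mathsf E\tau/H$.

By the second count in the proof of Proposition 6, at most $h\tau/D$ committed histories of length at least $h$ are not early. Therefore
$$
\frac T4\le\mathsf E\tau\Big(\frac1H+\frac hD\Big)\le\frac{34\log H}{H}\,\mathsf E\tau .
$$
The ideal run has $\mathsf E\tau\le\sup_S\mathsf E\tau$, and $TH=2k^2\rho D$. This proves the claim. ∎
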